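\documentclass[11pt,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite}
\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{rem}{Remark}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\err}{\mathrm{err}}

\begin{document}
\title{Social Learning by a Graphical Evolutionary Game on Regular Networks with Randomly Placed Beliefs}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Cao and Liu proposed a death-birth game in which agents exchange only binary decisions, and showed that its mean field approximation converges to the decision of the centralized detector. We analyze the Markov chain itself, for a fixed degree $k$ and bounded log-likelihood ratios placed on the $N$ nodes in uniformly random order. Suppose that their average clears, by a fixed margin, the threshold beyond which the mean field stable state is unique. Then, on \emph{every} connected $k$-regular network, random initial guesses lead to the centralized decision with probability tending to one, provided that the selection strength satisfies $1/N\ll\alpha\le\exp(-(\log N)^{3/4})$. We bound the error probability from above and below for all initial states, and the two exponents match asymptotically when there is no reward for conformity. On networks with a fixed spectral gap, the threshold can be replaced by zero and $\alpha$ can be a small constant, in which case the error probability is exponentially small in $N$. An example shows that learning can fail for a worst-case placement of the beliefs.
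\end{abstract}

\section{Introduction}

In social learning, each agent of a network holds a little evidence about an unknown state, and the agents try to pool this evidence through local interactions. The natural benchmark is a centralized detector that sees all the signals. For sensor networks and social networks alike, it is useful to know how little communication and memory suffice to match it.

Binary actions can carry enough information if the agents are Bayesian \cite{MST} or follow a dedicated gossip protocol \cite{WD}. Cao and Liu \cite{CL} proposed a much simpler rule, in which an agent stores only its private belief and one bit, and copies a neighbor with probability proportional to fitness. Their main theorem finds the evolutionarily stable states (ESSs) of this game and identifies the limit with the centralized decision. It is a statement about a differential equation, obtained by treating neighbors as independent, linearizing in the selection strength $\alpha$ and discarding all fluctuations.

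Earlier work that avoids such approximations falls into two groups. The first treats the game as a perturbation of the voter model. The derivative of the fixation probability at $\alpha=0$ is known for general fixed graphs \cite{Allen,MA}. For large populations, there are limit theorems on lattices and tori of dimension at least three \cite{CDP,CD}. Closest to our work, Chen obtained diffusion limits for $\alpha=O(1/N)$ \cite{Chen1} and the replicator equation for $1/N\ll\alpha\ll1$ \cite{Chen2}, under mixing conditions on the graph. In these limit theorems all agents share one payoff matrix, whereas in social learning many agents permanently prefer the wrong decision. The second group allows preferences that depend on the node. It covers special structures such as the line \cite{Ferreira}, the complete graph \cite{Borile} and properly two-colored graphs \cite{Kaveh}, and it shows that the arrangement of the preferences matters \cite{MP,Nemati}. We know of no earlier result that determines the outcome, for preferences of both signs and $\alpha N\to\infty$, on arbitrary regular networks.

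In this work, we prove such a result for bounded log-likelihood ratios in uniformly random order, a setting that includes conditionally i.i.d.\ signals. Theorem \ref{main} holds on every connected regular network of fixed degree, in the regime where \cite{CL} predicts a unique ESS, with a fixed margin. It gives two-sided bounds on the error probability, and it yields learning whenever $1/N\ll\alpha\le\exp(-(\log N)^{3/4})$. Theorem \ref{exp} also covers the regime with two ESSs and small constant $\alpha$, on networks with a spectral gap.

The main new step is Lemma \ref{deloc}. It states that, in the voter model on a connected regular graph, no node makes more than a fraction $(\log T)^{-10/7}$ of the expected decision changes over a long horizon $T\le N$, whatever the initial state. The exponent exceeds one, which permits a union bound over the nodes. The use of small shares to control all configurations at once parallels cut sampling \cite{Karger}. The other tools are classical: duality with coalescing random walks \cite{Liggett}, perturbed test functions \cite{Kushner}, and the exponential martingale behind the isothermal theorem \cite{LHN}.

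\section{Problem Formulation}

Let the network be a connected simple $k$-regular graph, $k\ge2$, on a set $V$ of $N$ agents. The state $\theta\in\{0,1\}$ has a uniform prior, and the signals $s_n$ are independent given $\theta$. Agent $n$ has belief $p_n=\Pr(\theta=0\,|\,s_n)$ and log-likelihood ratio $\ell_n=\log\frac{1-p_n}{p_n}$. We assume that $|\ell_n|\le B$.

We fix the list of the $N$ beliefs, which amounts to fixing the types and proportions of \cite{CL}. The list is assigned to the nodes by a uniformly random permutation, called the \emph{placement}. If the signals are i.i.d.\ given $\theta$, this is exactly the law of the beliefs conditional on their unordered list.

\subsection{The Centralized Detector}

The posterior log-odds of $\theta=1$ given all signals equal $N\lambda$, where
\[
\lambda=\frac1N\sum_{n}\ell_n .
\]
The centralized detector therefore decides $1$ if $\lambda>0$ and $0$ if $\lambda<0$. The game below is symmetric in the two labels, so we assume throughout that $\lambda>0$.

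\subsection{The Graphical Evolutionary Game}

Let $d\in\{0,1\}^V$ be the vector of decisions, and let $X=\sum_nd_n$ count the agents who agree with the centralized detector. Let $P$ be the adjacency matrix divided by $k$, and put $f_n=(Pd)_n$. With a conformity reward $u\ge0$, the fitness values of \cite{CL} at agent $n$ are
\begin{align*}
\pi_0&=1-\alpha+\alpha k\,[-\log(1-p_n)+u(1-f_n)],\\
\pi_1&=1-\alpha+\alpha k\,[-\log p_n+uf_n].
\end{align*}
When agent $n$ updates, it adopts decision $1$ with probability
\begin{equation}\label{rule}
\frac{f_n\pi_1}{f_n\pi_1+(1-f_n)\pi_0},
\end{equation}
and decision $0$ otherwise. We let every agent update at rate one. This produces the same sequence of states as choosing one uniform agent per time slot. The chain is eventually absorbed in a consensus. For a given placement, $\err(d)$ denotes the probability that the chain started from $d$ ends in the consensus $0$.

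Put $\bar u=u(1-2/k)$. Theorem 1 of \cite{CL} states that, for the mean field equation, the consensus $1$ is the only ESS if $\lambda>\bar u$ and both consensus states are ESSs if $\lambda<\bar u$. In either case, the solution started from $X/N=1/2$ converges to the consensus $1$. Our goal is to estimate $\err(d)$ for the exact rule \eqref{rule}.

\section{Drift Estimates and Equilibrium Analysis}

In this section, we express the drift of $X$ through quadratic forms, study these forms under the voter model, and then prove the main theorems. Fix a margin $\varepsilon\in(0,1]$. The positive constants $c,C$ and those in $O(\cdot)$ depend only on $k,u,B,\varepsilon$, and in Lemmas \ref{green}--\ref{deloc} only on $k$.

For $v\in\mathbb{R}^V$, define the quadratic forms
\[
r_n(v)=\sum_yP(n,y)(v_n-v_y)^2,\qquad
g_n(v)=\sum_yP(n,y)v_y^2-(Pv)_n^2,
\]
and $D(v)=\sum_nr_n(v)=2\langle v,(I-P)v\rangle$. Since $g_n$ is a variance, $0\le g_n\le r_n$. On decision vectors, $g_n=f_n(1-f_n)$, and $r_n$ is the rate at which $d_n$ flips in the voter model, which is the case $\alpha=0$.

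Write $\sigma=\alpha k$. Let $\cL$ and $\cL_0$ be the generators of the game and of the voter model. The probability \eqref{rule} equals
\[
f_n+\sigma g_n\,[\ell_n+u(2f_n-1)+O(\alpha)].
\]
Hence $d_n$ flips at rate $(1+O(\alpha))r_n$ in the game. Since $\sum_n(f_n-d_n)=0$,
\begin{equation}\label{drift}
\cL X=\sigma\Big[\sum_n\ell_ng_n+u\Psi\Big]+O(\alpha^2)D,\qquad \Psi=\sum_n\psi(f_n),
\end{equation}
where $\psi(f)=f(1-f)(2f-1)$. We shall use the two relations
\begin{equation}\label{two}
u|\Psi|\le\bar u\sum_ng_n,\qquad \sum_ng_n=\frac D2+\frac{\cL_0D}4 .
\end{equation}
The first holds because $g_n\ne0$ forces $1/k\le f_n\le1-1/k$. The second follows from $D=2X-2\langle d,f\rangle$, $\sum_ng_n=X-\|f\|^2$ and $\cL_0\langle d,Pd\rangle=2\langle f-d,f\rangle$.

The sum $\sum_n\ell_ng_n$ is negative whenever the disagreements sit at misinformed agents. To overcome this, we average it along the voter model. For a function $\varphi$ of the decisions, let
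\[
R_T\varphi=\int_0^\infty e^{-t/T}e^{t\cL_0}\varphi\,dt,\qquad\text{so that}\qquad \cL_0R_T\varphi=T^{-1}R_T\varphi-\varphi .
\]
Then $\nu^T_n=R_Tr_n(d)$ is the discounted expected number of flips at $n$, starting from $d$. For $A\subset V$ we write $\nu^T(A)=\sum_{x\in A}\nu_x^T$. Let $P_t=e^{t(P-I)}$ be the symmetric kernel of the rate-one random walk, let $\delta_m$ be the indicator vector of node $m$, and put
\[
G_T(x,n)=\int_0^\infty e^{-t/T}P_t(x,n)\,dt,\quad
\Gamma_T(x,n)=\int_0^\infty e^{-t/T}P_t(x,n)^2dt,\quad
M_n(T)=\frac{\sqrt T}{G_T(n,n)} .
\]

\begin{lem}\label{green}
(i) $G_T(n,n)-k\,\mathrm{dist}(x,n)\le G_T(x,n)\le G_T(n,n)$.

(ii) If $1\le T\le N$, then $M_n(T)\ge1/(k+1)$.

(iii) For $T\ge2$ and measurable $\phi\ge0$, with the sum over integers $i$,
\[
\sum_{1\le2^i\le T/2}2^{-i}\Big(\int_0^\infty e^{-t/2^i}\phi(t)\,dt\Big)^2\le C\int_0^\infty e^{-t/T}\phi(t)^2dt .
\]
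\end{lem}

\begin{proof}
(i) Let $\tau$ be the hitting time of $n$. The function $G=G_T(\cdot,n)$ satisfies
\begin{equation}\label{greeneq}
G(x)=\E_x[e^{-\tau/T}]\,G(n),\qquad (T^{-1}+I-P)G=\delta_n .
\end{equation}
The first identity gives the upper bound. Let $x,y$ be adjacent with $G(x)>G(y)$, and sum the second identity over the set $\{G\ge G(x)\}$. Every edge leaving this set contributes a nonnegative amount, so $(G(x)-G(y))/k\le1$. This gives the lower bound.

(ii) At least $j=\lceil\sqrt T\rceil$ nodes lie within distance $j-1$ of $n$. Hence $T=\sum_xG(x)\ge j\,(G(n)-k(j-1))$, and $G(n)\le(k+1)\sqrt T$.

(iii) Put $S=2^i$. By the Cauchy--Schwarz inequality with weight $t^{-1/2}$, the $i$th term is at most $\sqrt\pi\int\sqrt{t/S}\,e^{-t/S}\phi^2dt$. Now $e^{-t/S}\le e^{-t/T}e^{-t/(2S)}$, and the sum of $\sqrt{t/S}\,e^{-t/(2S)}$ over dyadic $S$ is bounded uniformly in $t$.
\end{proof}

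The next lemma reduces all $2^N$ initial states to the $N$ states $\delta_m$. For a quadratic form $Q$, let $\widehat Q(v)=\int_0^\infty e^{-t/T}Q(P_tv)\,dt$.

\begin{lem}\label{mix}
Let $1\le T\le N$. For every quadratic form $Q$, initial state $d$, nodes $m,n$ and nonempty $A\subset V$,
\begin{gather}
R_TQ(d)=\widehat Q(d)+\sum_x\widehat r_x(d)\,R_TQ(\delta_x),\label{mixture}\\
R_TD(\delta_m)\ge\frac{\sqrt T}{k+1}-1,\label{total}\\
\nu^T(A)\,\min_{x\in A}\Gamma_T(x,n)\le\frac{k+1}{M_n(T)}\,\nu^T(V).\label{upper}
\end{gather}
\end{lem}

\begin{proof}
In the voter model, $d$ has drift $(P-I)d$ and jumps by $\pm\delta_x$ at rate $r_x$. Since $\widehat Q$ is a quadratic form,
\[
\cL_0\widehat Q(d)=\frac{d}{dt}\widehat Q(P_td)\Big|_{t=0}+\sum_xr_x(d)\widehat Q(\delta_x)
=T^{-1}\widehat Q(d)-Q(d)+\sum_xr_x(d)\widehat Q(\delta_x).
\]
Applying $R_T$ gives
\begin{equation}\label{renewal}
R_TQ(d)=\widehat Q(d)+\sum_x\nu_x^T\,\widehat Q(\delta_x).
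\end{equation}
Let $\kappa(m,x)=\widehat r_x(\delta_m)\ge0$. We have $D(P_t\delta_m)=-\frac{d}{dt}P_{2t}(m,m)$, so
\[
\sum_x\kappa(m,x)=1-\frac1T\int_0^\infty e^{-t/T}P_{2t}(m,m)\,dt\in\Big[1-\frac{k+1}{\sqrt T},\,1\Big).
\]
Here we used $P_{2t}(m,m)\le P_t(m,m)$ and Lemma \ref{green}(ii). Thus $U=\sum_{j\ge0}\kappa^j$ converges, and its row sums are at least $\sqrt T/(k+1)$.

Taking $Q=r_x$ in \eqref{renewal} shows that $\nu^T=\widehat r(d)\,U$ as row vectors. For $d=\delta_m$ this reads $\nu^T=U(m,\cdot)-\delta_m$. This proves \eqref{total} and, by \eqref{renewal}, gives
\[
R_TQ(\delta_m)=\sum_xU(m,x)\widehat Q(\delta_x).
\]
Substituting $\nu^T=\widehat r(d)U$ into \eqref{renewal} now yields \eqref{mixture}.

Finally, take $Q(v)=v_n^2$, which equals $d_n$ on decision vectors. The last display becomes
\[
\sum_xU(m,x)\Gamma_T(x,n)=G_T(m,n)\le\frac{\sqrt T}{M_n(T)}\le\frac{k+1}{M_n(T)}\sum_xU(m,x).
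\]
Multiplying by $\widehat r_m(d)\ge0$ and summing over $m$ proves \eqref{upper}.
\end{proof}

Inequality \eqref{upper} bounds the activity near $n$ from above. We next bound it from below in terms of the activity at $n$ itself.

\begin{lem}\label{spread}
Let $4\le S\le T\le N$, and let $A$ be the ball of radius $S^2$ around $n$. For every initial state,
\[
\nu^T(A)\ge c\,\nu_n^T\Bigg(\sum_{4(k+1)^2\le2^i\le S/4}M_n(2^i)^2\Bigg)^{1/2}.
\]
\end{lem}

\begin{proof}
\emph{Step 1: disagreement with $n$.} Let $h(x,y)=R_T[(d_x-d_y)^2]$, evaluated at the initial state. Then $\nu_x^T=\sum_yP(x,y)h(x,y)$. As decisions are binary, $h$ obeys the triangle inequality. For $x\ne y$, the resolvent equation gives
\begin{equation}\label{super}
(2+T^{-1})h(x,y)\ge\sum_{x'}P(x,x')h(x',y)+\sum_{y'}P(y,y')h(x,y').
\end{equation}
Therefore, for every $y\neq n$,
\[
\nu_n^T\le h(n,y)+\sum_{x'}P(n,x')h(x',y)\le4h(n,y).
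\]
Let $Y,Y'$ be independent walks from $x\ne x'$. Let $\tau,\tau'$ be their hitting times of $n$, and let $\zeta$ be their meeting time. By \eqref{super}, $e^{-t/T}h(Y_t,Y'_t)$ is a supermartingale up to time $\zeta$. Optional stopping and $S\le T$ give
\begin{equation}\label{hit}
h(x,x')\ge\frac{\nu_n^T}4\,\E_{x,x'}\big[e^{-\tau/S};\ \tau\wedge\tau'<\zeta\big].
\end{equation}

\emph{Step 2: an auxiliary process.} Consider a second voter model in which node $n$ is frozen at $0$ and, initially, a single uniform neighbor of $n$ holds $1$. Let $Z_t$ be its set of ones, and define
\[
F_x=\int_0^\infty e^{-t/S}\sum_{x'}P(x,x')\Pr(x\in Z_t,\,x'\notin Z_t)\,dt,\qquad F=\sum_{x\ne n}F_x .
\]
Tracing decisions backward in time produces coalescing walks. A node lies in $Z_t$ exactly when its walk avoids $n$ and ends at the initial node. Hence
\[
\Pr(x\in Z_t,\,x'\notin Z_t)=\E_{x,x'}\big[P(n,Y_t);\ t<\tau,\ t\wedge\tau'<\zeta\big].
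\]
Now $P(n,Y_t)=P(Y_t,n)$ is the rate at which $Y$ jumps to $n$. So, for $x\neq n$, the integral of this expression against $e^{-t/S}$ is the expectation in \eqref{hit}. It follows that $\nu_x^T\ge\nu_n^TF_x/4$ for $x\ne n$.

By symmetry of the walk killed at $n$, $\Pr(x\in Z_t)$ is also the probability that a walk from a uniform neighbor of $n$ avoids $n$ up to time $t$ and is then at $x$. Such a walk needs more than $S^2-1$ jumps to leave $A$. By Markov's inequality,
\[
\sum_{x\notin A}F_x\le\int_0^\infty e^{-t/S}\frac{t}{S^2-1}\,dt\le2 .
\]
Consequently,
\begin{equation}\label{AF}
\nu^T(A)\ge\nu_n^T+\tfrac14\nu_n^T(F-2)\ge\tfrac14\nu_n^T(1+F).
\end{equation}

\emph{Step 3: a lower bound on $F$.} Let $b(Z)=\sum_{x\in Z,\,x'\notin Z}P(x,x')$, so that $F=\int e^{-t/S}\,\E b(Z_t)\,dt$. The size $|Z_t|$ decreases at rate $b(Z_t)$ and increases at rate at most $b(Z_t)$. Thus
\[
\E|Z_t|^2\le1+2\int_0^t\E b(Z_s)\,ds\le(1+2F)e^{t/S}.
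\]
Since the network is connected and $n\notin Z_t$, we have $b(Z_t)\ge1/k$ whenever $Z_t\ne\emptyset$. With $z(t)=\E|Z_t|$, the Cauchy--Schwarz inequality gives $z(t)^2\le k\,\E b(Z_t)\,\E|Z_t|^2$. Therefore
\[
\int_0^\infty e^{-2t/S}z(t)^2dt\le kF(1+2F).
\]
By Step 2, $z(t)=\sum_yP(n,y)\Pr_y(\tau>t)$. Evaluating \eqref{greeneq} at $n$, with $2^i$ in place of $T$, yields
\[
\int_0^\infty e^{-t/2^i}z(t)\,dt=\frac{2^i}{G_{2^i}(n,n)}-1=2^{i/2}M_n(2^i)-1 .
\]
By Lemma \ref{green}(ii), this is at least $\frac12 2^{i/2}M_n(2^i)$ for the indices $i$ in the statement. Lemma \ref{green}(iii), with $S/2$ in place of $T$, now gives $\sum_iM_n(2^i)^2\le C(1+F)^2$. Together with \eqref{AF}, this proves the lemma.
\end{proof}

Let $\Delta_n(T)$ be the least number such that $\nu_n^T\le\Delta_n(T)\,\nu^T(V)$ for all initial states. Playing the last two lemmas against each other bounds this share on every regular network.

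\begin{lem}\label{deloc}
There is $T_0=T_0(k)$ such that, for $T_0\le T\le N$ and every node $n$,
\[
\Delta_n(T)\le\min\Big\{(\log T)^{-10/7},\ \frac{3(k+1)}{M_n(T)}\Big\}.
\]
\end{lem}

\begin{proof}
Since $P_t(n,n)\ge e^{-t}$, we have $\Gamma_T(n,n)\ge1/3$ for $T\geq1$. So \eqref{upper} with $A=\{n\}$ gives the second bound, for all $1\le T\le N$.

For $T'\le T$, we have $R_T=R_{T'}+(1/T'-1/T)R_TR_{T'}$. Thus $R_{T'}\varphi\ge0$ implies $R_T\varphi\ge0$. Taking $\varphi=\Delta_n(T')D-r_n$ shows that $\Delta_n$ is nonincreasing.

Let $L=\log_2T$. If $M_n(2^i)>L^2$ for some integer $0\le i\le L$, then $\Delta_n(T)\le\Delta_n(2^i)\le CL^{-2}$ and we are done. So assume that all these values lie in $[1/(k+1),L^2]$.

For $j=0,\dots,30$, put $a_j=10^{-j}L$. By the pigeonhole principle, there is a set $J_j$ of integers in $[a_j/2,a_j]$ such that, with $m_j=\min_{i\in J_j}M_n(2^i)$,
\[
|J_j|\ge cL/\log L,\qquad M_n(2^i)\le2m_j\quad(i\in J_j).
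\]
Since $m_0/m_{30}\le(k+1)L^2$, some $j<30$ has $m_j/m_{j+1}\le CL^{1/15}$. Fix this $j$. Let $S=4\cdot2^{a_{j+1}}$ and $T'=2^{\max J_j}$, and let $A$ be the ball of radius $S^2$ around $n$. For large $L$ we have $S\le T'\le T$, and Lemma \ref{spread}, applied with the indices in $J_{j+1}$, gives
\[
\nu^{T'}(A)\ge c\,m_{j+1}\,(L/\log L)^{1/2}\,\nu_n^{T'} .
\]
For $i\in J_j$ and large $L$,
\[
G_{2^i}(n,n)\ge2^{5a_{j+1}/2}L^{-2}\ge2kS^2 .
\]
By Lemma \ref{green}(i), $G_{2^i}(x,n)\ge G_{2^i}(n,n)/2$ for all $x\in A$. Lemma \ref{green}(iii) with $\phi(t)=P_t(x,n)$ then gives $\Gamma_{T'}(x,n)\ge c\,(|J_j|-1)/m_j^2$ on $A$. As $M_n(T')\ge m_j$, inequality \eqref{upper} yields
\[
\nu^{T'}(A)\le C\,m_j\,\frac{\log L}{L}\,\nu^{T'}(V).
\]
Comparing the two bounds on $\nu^{T'}(A)$, we find
\[
\Delta_n(T)\le\Delta_n(T')\le CL^{1/15}\Big(\frac{\log L}L\Big)^{3/2}.
\]
Since $3/2-1/15>10/7$, the first bound follows.
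\end{proof}

We now return to the game. From here on, $\alpha\ge N^{-2}$ is small, $T=\alpha^{-1/2}\le N$, $R=R_T$ and $K=2B+1$. Define
\[
Q^\pm=\sum_n\big(\ell_n-\lambda\pm\tfrac\varepsilon2\big)g_n,\qquad
\Lambda^\pm=\sum_m\big(K\mp RQ^\pm(\delta_m)\big)_+ ,
\]
where $y_+=\max\{y,0\}$. Call a node $m$ \emph{bad} if its term in $\Lambda^+$ or in $\Lambda^-$ is nonzero.

\begin{lem}\label{conc}
For every placement and every $d$, $\pm T^{-1}RQ^\pm(d)\ge-\Lambda^\pm$. Moreover, there are constants $\alpha_0,c_0>0$ such that, for $N^{-2}\le\alpha\le\alpha_0$, each node is bad with probability at most $2e^{-\Theta}$, where
\begin{equation}\label{theta}
\Theta=\max\Big\{\big(\log(1/\alpha)\big)^{7/5},\ c_0\min_nM_n(\alpha^{-1/2})\Big\}.
\end{equation}
\end{lem}

\begin{proof}
Since $g_n\le r_n$, we have $|\widehat{Q^\pm}(d)|\le K\sum_m\widehat r_m(d)$. Also $0\le\widehat r_m(d)\le T$. By \eqref{mixture},
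\[
\pm RQ^\pm(d)\ge\sum_m\widehat r_m(d)\big(\pm RQ^\pm(\delta_m)-K\big)\ge-T\Lambda^\pm .
\]

Fix $m$. Let $w_m(n)=Rg_n(\delta_m)$ and $W=\sum_nw_m(n)$. These nonnegative weights do not depend on the placement. By \eqref{two}, the value $D(\delta_m)=2$, and \eqref{total},
\[
W\ge\tfrac12RD(\delta_m)-\tfrac12\ge\tfrac14RD(\delta_m)\ge4K/\varepsilon
\]
for small $\alpha$. Thus $m$ can be bad only if $|\sum_nw_m(n)(\ell_n-\lambda)|>\varepsilon W/4$. With $\Delta=\max_n\Delta_n(T)$, we also have $w_m(n)\le\Delta\,RD(\delta_m)\le4\Delta W$.

The entries of a uniformly permuted list are negatively associated \cite{JP}. In particular, the moment generating function of a sum of them with nonnegative weights is at most that for independent entries with the same marginals. Hoeffding's bound \cite{Hoeffding} therefore applies, and $m$ is bad with probability at most
\[
2\exp\Big(-\frac{(\varepsilon W/4)^2}{2B^2\sum_nw_m(n)^2}\Big)\le2\exp\Big(-\frac{\varepsilon^2}{128B^2\Delta}\Big).
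\]
Lemma \ref{deloc} and $10/7>7/5$ complete the proof.
\end{proof}

It remains to transfer these estimates from the voter model to the game. Call $\Phi$ a \emph{corrector} if it vanishes at both consensus states and a single flip changes it by $O(T)$. The functions $D$, $RQ^\pm$ and $\int_0^Te^{t\cL_0}\Psi\,dt$ are correctors. Indeed, a flip changes $D$, $Q^\pm$ and $\Psi$ by $O(1)$. The semigroup $e^{t\cL_0}$ preserves such a bound, because two voter models that use the same updates and initially differ only at $n$ later differ at $\sum_xP_t(x,n)=1$ node on average.

For a corrector $\Phi$, put $H=X+\sigma\Phi$. Every jump of $H$ has size $1+O(\sqrt\alpha)$, and
\begin{equation}\label{close}
|H-X|\le C\sqrt\alpha\,\min\{X,N-X\}.
\end{equation}
The flip rates of the game are $(1+O(\alpha))r_n$, so $(\cL-\cL_0)\Phi=O(\alpha T)D$. By \eqref{drift} and Taylor's formula, for $0<s=O(\alpha)$,
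\begin{align}
\cL H&=\sigma\Big[\sum_n\ell_ng_n+u\Psi+\cL_0\Phi\Big]+O(\alpha^{3/2})D,\label{LH}\\
\cL e^{-sH}&=-se^{-sH}\Big[\cL H-\frac s2D+O(\alpha^{3/2})D\Big].\label{Lexp}
\end{align}
We can now state the main theorem.

\begin{thm}\label{main}
Fix $k\ge2$, $u\ge0$, $B>0$ and $\varepsilon\in(0,1]$. There is $\alpha_0>0$, depending only on these parameters, with the following property. Let the network be any connected $k$-regular graph, let $N^{-2}\le\alpha\le\alpha_0$, and suppose that $|\ell_n|\le B$ for all $n$ and $\lambda\ge\bar u+2\varepsilon$. With probability at least $1-2Ne^{-\Theta}$ over the placement, where $\Theta\ge(\log(1/\alpha))^{7/5}$ is given by \eqref{theta}, the following hold for all initial states $d$ simultaneously.

(i) If $X$ agents initially agree with the centralized detector, then
\[
\frac12\Big(1-\frac XN\Big)e^{-\alpha k(\lambda+\bar u+\varepsilon)X}\ \le\ \err(d)\ \le\ e^{-\alpha k(\lambda-\bar u-\varepsilon)X}.
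\]

(ii) The expected total number of decision changes before consensus is at most $4N/(\alpha k\varepsilon)$.
\end{thm}

\begin{proof}
By Lemma \ref{conc}, with the stated probability no node is bad. Then $RQ^+\ge0\ge RQ^-$ at every state. Put
\[
\mu_\pm=\lambda\mp(\bar u+\varepsilon/2),\qquad H^\pm=X+\sigma\big(RQ^\pm-\mu_\pm D/4\big).
\]
By \eqref{LH} and the identity in \eqref{two},
\[
\cL H^\pm=\sigma\Big[\frac{\mu_\pm}2D+T^{-1}RQ^\pm+u\Psi\pm\bar u\sum_ng_n\Big]+O(\alpha^{3/2})D .
\]
The inequality in \eqref{two} then gives
\begin{equation}\label{pm}
\cL H^+\ge\Big(\frac{\sigma\mu_+}2-C\alpha^{3/2}\Big)D,\qquad
\cL H^-\le\Big(\frac{\sigma\mu_-}2+C\alpha^{3/2}\Big)D .
\end{equation}

(i) Let $s=\sigma(\mu_+-\varepsilon/4)>0$. By \eqref{Lexp} and \eqref{pm}, $e^{-sH^+}$ is a supermartingale for small $\alpha$. It equals $1$ at the consensus $0$, so $\err(d)\le e^{-sH^+(d)}$. The upper bound follows from \eqref{close}.

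Now let $s=\sigma(\mu_-+\varepsilon/4)$. Then $e^{-sH^-}$ is a bounded submartingale. Writing $H=H^-(d)\in[0,N]$, optional stopping gives
\[
\err(d)\ge\frac{e^{-sH}-e^{-sN}}{1-e^{-sN}}=e^{-sH}\,\frac{1-e^{-s(N-H)}}{1-e^{-sN}}\ge e^{-sH}\,\frac{N-H}N .
\]
The last step uses the concavity of $y\mapsto1-e^{-sy}$. The lower bound follows from \eqref{close}.

(ii) By \eqref{pm}, $\cL H^+\ge\sigma\varepsilon D/2$. Since $0\le H^+\le N$, we get $\E\int_0^\infty D\,dt\le2N/(\sigma\varepsilon)$ along the game. The total flip rate is at most $2D$, which proves the claim.
\end{proof}

\begin{rem}
Suppose that $\alpha N\to\infty$ and $\alpha\le\exp(-(\log N)^{3/4})$, for example $\alpha=N^{-\beta}$ with $0<\beta<1$. Then $\Theta\ge(\log N)^{21/20}$. From independent fair guesses, the probability of missing the centralized decision is therefore at most
\[
2Ne^{-(\log N)^{21/20}}+e^{-N/8}+e^{-\alpha k\varepsilon N/4},
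\]
where the middle term bounds $\Pr(X<N/4)$. This tends to zero uniformly over all connected $k$-regular networks. If instead $\alpha\ge N^{-2}$ and $\alpha N$ stays bounded, the lower bound in (i) shows that learning fails. On $\sqrt N\times\sqrt N$ square or triangular tori, the standard estimate $G_T(n,n)=O(\log T)$ and \eqref{theta} extend the range to $\alpha\le(\log N)^{-5}$.
\end{rem}

\begin{rem}
Part (i) is a finite-population form of the uniqueness of the ESS. A single correct agent takes over with probability at least $1-e^{-\alpha k\varepsilon}$, whereas a single wrong agent takes over with probability at most $e^{-\alpha k\varepsilon(N-1)}$. For $u=0$, $\lambda$ bounded away from zero, and $\alpha$ as in Remark 1, we may take $\varepsilon$ arbitrarily small. A balanced start then gives
\[
-\log\err(d)=(1+o(1))\,\frac{\alpha k}2\,N\lambda
\]
with probability tending to one over the placement. The exponent is $\alpha k/2$ times the centralized log-odds, regardless of the topology.
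\end{rem}

When the network has a spectral gap, the conformity term can be averaged as well. This removes the condition $\lambda>\bar u$ and allows $\alpha$ to be independent of $N$.

\begin{thm}\label{exp}
Fix $k,u,B,\varepsilon$ as in Theorem \ref{main}, and fix $\omega>0$. There are $\alpha_0,a,c>0$, depending only on these parameters, with the following property. Suppose that the second largest eigenvalue of $P$ is at most $1-\omega$, that $|\ell_n|\le B$ for all $n$, that $\lambda\ge\varepsilon$, and that $N^{-1/4}\le\alpha\le\alpha_0$. With probability at least $1-e^{-c\alpha^7N}$ over the placement,
\[
\err(d)\le2e^{-c\alpha N}\qquad\text{for all $d$ with } X\ge(1/2-a)N .
\]
\end{thm}

\begin{proof}
In this proof, constants may also depend on $\omega$. Write $\xi=X/N$.

\emph{Step 1: the beliefs.} The gap gives $P_t(x,y)\le1/N+e^{-\omega t}$. Hence $G_T(n,n)\le C$ and $\Theta\ge c\alpha^{-1/4}$. Since $g_n\le f_n$ on decision vectors, the weights $w_m(n)$ from the proof of Lemma \ref{conc} sum to at most $T$ over either index. Therefore
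\[
\E\Lambda^+\le2NK(1+T)e^{-\Theta}\le\alpha^3N,
\]
and exchanging two beliefs changes $\Lambda^+$ by at most $4BT$. We use the martingale inequality for permutations \cite{Maurey}: if every transposition changes a function of a uniform permutation of $N$ items by at most $b$, then the function exceeds its mean by $t$ with probability at most $e^{-ct^2/(Nb^2)}$. It gives $\Lambda^+\le2\alpha^3N$ with the stated probability. Fix such a placement.

\emph{Step 2: the conformity term.} We claim that, at every state,
\begin{equation}\label{conf}
e^{T\cL_0}\Psi\ge-N\big[(1/2-\xi)_++\alpha^3\big].
\end{equation}
Let $\chi$ be the majority of three bits minus their average. Then $\psi(f_n)$ is the mean of $\chi$ over three independent uniform neighbors of $n$. By duality, $N^{-1}e^{T\cL_0}\Psi(d)$ is the mean of $\chi$ on the values of $d$ at the time-$T$ positions of three coalescing walks. These walks start from independent uniform neighbors of a uniform node.

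Two independent walks that meet both stay put for one unit of time with probability $e^{-2}$. So a coalescence occurs during $(T/2,T]$ with probability at most
\[
3e^2\int_{T/2}^{T+1}\max_{x,y}P_{2t}(x,y)\,dt=O(T/N+Te^{-\omega T}).
\]
Up to this error, the particles present at time $T/2$ move independently afterwards. A particle then at $y$ reads a bit with mean $(P_{T/2}d)_y$. Each of the three walks has a uniform position, and $N^{-1}\sum_y|(P_{T/2}d)_y-\xi|\le e^{-\omega T/2}$. Up to a further error $O(e^{-\omega T/2})$, distinct particles thus read independent bits with mean $\xi$. For such bits, the mean of $\chi$ is $\psi(\xi)$ if three particles remain and $0$ otherwise. Since $\psi(\xi)\ge-(1/2-\xi)_+$ and $T/N\le\alpha^{7/2}$, the claim follows.

\emph{Step 3: the drift.} Let $\mu=\lambda-\varepsilon/2\ge\varepsilon/2$ and
\[
H=X+\sigma\Big(RQ^+-\frac\mu4D+u\int_0^Te^{t\cL_0}\Psi\,dt\Big).
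\]
By \eqref{LH}, \eqref{two} and Lemma \ref{conc},
\[
\cL H\ge\sigma\Big[\frac\mu2D-\Lambda^++u\,e^{T\cL_0}\Psi\Big]-C\alpha^{3/2}D .
\]
Consider the region $1/2-2a\le\xi\le1-\alpha^2$, where $a\le1/8$. The gap gives $D\ge2\omega N\xi(1-\xi)$. This is at least $\omega\alpha^2N/2$ throughout the region, and at least $\omega N/4$ on its part with $\xi<1/2$. By Step 1 and \eqref{conf}, in the region,
\[
\cL H\ge\sigma\Big[\frac\varepsilon4-\frac{8ua}\omega-C\sqrt\alpha\Big]D\ge\frac{\sigma\varepsilon}8D,
\]
once $a$ and $\alpha_0$ are small. Take $s=\sigma\varepsilon/8$. By \eqref{Lexp}, $e^{-sH}$ is a supermartingale until the region is left. By \eqref{close}, from any state of the region with $\xi\ge1/2-a$, the chain leaves through the lower end with probability at most $p=e^{-saN/2}$.

\emph{Step 4: absorption.} Let $q$ be the maximum of $\err$ over states with $\xi>1-\alpha^2$. By Step 3, $\err\le p+q$ whenever $\xi\ge1/2-a$. The total rates at which $X$ increases and decreases are both $(1+O(\alpha))D/2$, so each jump is upward with probability at least $1/3$. From $\xi>1-\alpha^2$, the chain therefore reaches the consensus $1$ before entering the region with probability at least $3^{-\alpha^2N}$. Hence
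\[
q\le(1-3^{-\alpha^2N})(p+q),
\]
and $q\le3^{\alpha^2N}p$. For small $\alpha$, this gives $p+q\le2e^{-c\alpha N}$.
\end{proof}

\begin{rem}
Independent fair guesses satisfy $X\ge(1/2-a)N$ except with probability $e^{-2a^2N}$. For a small fixed $\alpha$ and a random placement, Theorem \ref{exp} thus proves the prediction of \cite[Theorem 1(ii)]{CL} for the actual game, for every fixed $u\ge0$ and margin $\varepsilon$, with an error probability exponentially small in $N$. Random $k$-regular graphs with $k\ge3$, which are the networks simulated in \cite{CL}, have the required gap with probability tending to one \cite{Friedman}.
\end{rem}

\section{Counterexamples}

In this section, we show that two restrictions in Theorem \ref{main} cannot simply be dropped. Both examples use the cycle, with $k=2$, $u=0$ and small $\alpha$. Three quarters of the agents have $\ell_n=-1$ and the others have $\ell_n=7$, so that $\lambda=1$.

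Suppose that the agents deciding $1$ form an arc, and that $\ell_n=-1$ on this arc and within distance $j$ of it. For these agents, $\pi_0/\pi_1=1+2\alpha+O(\alpha^2)\ge e^\alpha$. Until an endpoint has advanced $j$ steps, each endpoint moves outward at rate $\pi_1/(\pi_0+\pi_1)$. It moves inward at rate $\pi_0/(\pi_0+\pi_1)$, except that an arc of one agent disappears at rate one. Let $y_t$ be the outward displacement of an endpoint. Then $(\pi_0/\pi_1)^{y_t}$, set to zero when the arc disappears, is a supermartingale up to that time. The consensus $1$ requires one of the endpoints to advance $j$ steps, so
\begin{equation}\label{arc}
\err(d)\ge1-2e^{-\alpha j}.
\end{equation}

We first consider a worst-case placement. Let $8$ divide $N$, place the agents with $\ell_n=-1$ consecutively, and let the middle $N/2$ of them start with decision $1$. Then $\lambda>\bar u$ and exactly half of the agents are initially correct. Yet \eqref{arc} gives $\err(d)\ge1-2e^{-\alpha N/8}$. The mean field prediction, which depends only on the proportions, therefore fails for this placement and initial state.

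Next, let the placement be random, fix $\alpha$, and let $N\to\infty$. Choose $j$ with $2e^{-\alpha j}<1-e^{-\alpha}$. With probability tending to one, some $2j+1$ consecutive agents all have $\ell_n=-1$. If only the middle one starts with decision $1$, then \eqref{arc} gives $\err(d)>e^{-\alpha}$. This violates the upper bound of Theorem \ref{main}(i) with $\varepsilon=1/2$. So that bound cannot hold for all initial states, on all regular networks and with high probability, unless $\alpha$ tends to zero with $N$.

\section{Conclusion}

We analyzed the social learning game of Cao and Liu without mean field approximations, for bounded and randomly placed log-likelihood ratios. In the regime with a unique ESS, with a fixed margin, random initial guesses lead to the centralized decision on every connected regular network of fixed degree when $1/N\ll\alpha\le\exp(-(\log N)^{3/4})$. With a spectral gap, the same holds in the regime with two ESSs and for small constant $\alpha$. Our constants are not optimized, and the value of $\alpha_0$ given by the proofs is far below those used in simulations. On general regular networks, we leave open whether random initial guesses suffice at constant $\alpha$, or in the regime with two ESSs.

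\end{document}
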